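# Almost Sure Convergence of Randomly Biased Stochastic Approximation to a Point at which a Cooperative Regression Function Becomes Positive

Claude

*Autonomous unpublished manuscript*

The stochastic approximation procedure with a vanishing bias, due to Friedman [7] and Sorour [9], is studied in $\mathbf R^d$. The regression function is either Lipschitz and cooperative, or equal to $x-F(x)$ for an arbitrary order-preserving Borel map $F$; in the second case it is observed at a shifted point. The bias is randomized and decreases slowly enough to dominate the noise. We prove that almost every bounded trajectory converges to a single point, at which the limit of the regression function from above is zero. No differentiability, irreducibility, isolation of roots or nondegeneracy of the noise is needed. Under continuity from above and two conditions at infinity, we show that the procedure finds the greatest root if the set where the function is non-positive is connected. We bound its error and show that connectedness is necessary.

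## 1. INTRODUCTION

Let a function $r:\mathbf R^d\to\mathbf R^d$ be observed in white noise, and consider the equation

$$dX(t)=-a(t)\big[(r(X(t))-\delta(t)\mathbf 1)\,dt+\sigma(t,X(t))\,d\zeta(t)\big].\tag{1.1}$$

Here $\zeta$ is a Wiener process, $\mathbf 1=(1,\dots,1)$, and the bias $\delta(t)>0$ tends to zero.

Sorour [9] studied (1.1) for $d=1$, following the discrete procedure of Friedman [7]. He assumed that $r\le0$ to the left of a point $\theta$ and $r>0$ to the right of it. Under a growth condition on $r$, he proved that $X(t)\to\theta$. Thus the bias selects one point from a whole interval of roots. A related modification was used by Anbar [1] to approach a root from one side.

We ask how much a vanishing bias can achieve when nothing is known about the roots. The natural setting is that of *cooperative* functions, for which $r_i(x)$ is non-increasing in $x_j$ whenever $j\ne i$. For $d=1$ this is no restriction. The class also contains $x-F(x)$ for every order-preserving map $F$, as in Tarski's fixed point theorem [10].

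The convergence theorems known to us in this setting need further structure. For the unbiased procedure, Tsitsiklis [11] assumes a unique fixed point. Benaïm [4] and Benaïm and Faure [5] allow many roots, but require a smooth dissipative field with irreducible Jacobian, and nondegenerate noise. The limit set is then an ordered arc of roots, and it is a single point if the field is analytic [5, Theorem 4.4]. Baldan et al. [2], [3] select the least fixed point by a vanishing damping, for maps that are both order-preserving and nonexpansive.

Our main result, Theorem 4.1, shows that a slowly vanishing random bias makes these structural assumptions unnecessary. Almost every bounded trajectory converges to a point, for every Lipschitz cooperative $r$. The same holds for every order-preserving Borel map, even a discontinuous one, if it is observed at the shifted point $X(t)+\delta(t)\mathbf 1$. The gains do not depend on $r$. Theorem 4.2 treats the non-random bias $\lambda t^{-\gamma}$, for Lipschitz $r$, additive noise and all but countably many $\lambda$. Two examples show that neither the size of the bias nor its randomness can simply be given up. Section 5 determines when the limit is the greatest root.

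The idea that an ordered family of trajectories has room for only a few exceptional members comes from Hirsch's theory of irreducible cooperative systems [8]. We subtract a filtered noise as in [11]. The main new tool is Lemma 3.5: after a time of order $\eta^{-1}\log(1/\eta)$, a trajectory with an extra bias $\eta$ lies, up to $O(\eta)$, above the *entire future* of the original trajectory.

## 2. BASIC ASSUMPTIONS AND NOTATIONS

We write $|x|$ for the maximum norm. Inequalities, minima, suprema, and upper and lower limits of vectors are taken coordinatewise. We write $x\ll y$ if $x_i<y_i$ for all $i$.

(i) The function $r$ is of one of two types, which determine constants $L,c,\kappa$.

- **Type I.** $r$ is cooperative and Lipschitz with a constant $L>0$. Put $c=1/(2L)$ and $\kappa=0$.
- **Type II.** $r(x)=x-F(x)$, where $F:\mathbf R^d\to\mathbf R^d$ is Borel and $x\le y$ implies $F(x)\le F(y)$. Put $L=c=\kappa=1$.

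(ii) The gain $a(t)$ is positive, continuous and non-random. The process $X(t)$, $t\ge t_0$, is a continuous adapted solution of

$$dX(t)=-a(t)\big[(r(X(t)+\kappa\delta(t)\mathbf 1)-\delta(t)\mathbf 1)\,dt+\sigma(t,X(t))\,d\zeta(t)\big],\tag{2.1}$$

or it is defined for integer $t$, with observation errors $\xi$, by

$$X(t+1)=X(t)-a(t)\big[r(X(t)+\kappa\delta(t)\mathbf 1)-\delta(t)\mathbf 1+\xi(t+1)\big].\tag{2.2}$$

(iii) For both types, $G(x)=Lx-r(x)$ preserves order. Put

$$\Phi(x,u)=Lx-r(x+\kappa u\mathbf 1)+u\mathbf 1,\qquad u\in\mathbf R.$$

For Type I this is $G(x)+u\mathbf 1$, and $G$ has Lipschitz constant $2L$. For Type II it is $F(x+u\mathbf 1)$. In either case,

$$u\le v,\quad x\le y+c(v-u)\mathbf 1\quad\Longrightarrow\quad\Phi(x,u)\le\Phi(y,v).\tag{2.3}$$

(iv) The limits $G(x+)=\lim_{\varepsilon\downarrow0}G(x+\varepsilon\mathbf 1)$ and $r(x+)=Lx-G(x+)$ exist. By monotonicity,

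$$\limsup_{y\to x}G(y)\le G(x+),\qquad \lim_{y\to x,\ y\gg x}G(y)=G(x+).\tag{2.4}$$

We call $x$ a *threshold* if $r(x+)=0$ and every neighbourhood of $x$ contains a point $y\gg x$ with $r(y)\gg0$. If $r$ is continuous, thresholds are roots.

(v) The filtered noise $W$ is defined by $W(t_0)=0$ and

$$dW=-a(t)[LW\,dt+\sigma(t,X(t))\,d\zeta]\quad\text{or}\quad W(t+1)=W(t)-a(t)[LW(t)+\xi(t+1)].$$

Put $Z=X-W$. In the *inner time* $\int a\,dt$, equation (2.1) gives

$$Z'+LZ=\Phi(X,\delta).\tag{2.5}$$

Equation (2.2) gives

$$Z(t+1)=(1-La(t))Z(t)+a(t)\Phi(X(t),\delta(t)).\tag{2.6}$$

When $La(t)<1$, we assign to this step the inner duration $-L^{-1}\log(1-La(t))\ge a(t)$. We interpolate $Z$ by (2.5), keeping $X$ and $\delta$ constant during the step. This agrees with (2.6) at the end of the step.

(vi) A Lipschitz function $x(s)$ of inner time is a *lower path of level* $u(s)$ if $x'+Lx\le\Phi(x,u)$ almost everywhere. It is an *upper path* if the opposite inequality holds. A constant lower or upper path of constant level is called a lower or upper *barrier*. Thus $z$ is an upper barrier of level $u$ exactly when $r(z+\kappa u\mathbf 1)\ge u\mathbf 1$.

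By (2.3) and (2.5), on any interval where $|X-Z|\le c\eta$,

$$Z\text{ is a lower path of level }\delta+\eta\text{ and an upper path of level }\delta-\eta.\tag{2.7}$$

## 3. CONDITIONS AND PRELIMINARIES

Each result below names the conditions that it uses.

*Conditions on the regression function*

**R1:** There is $\varepsilon_0>0$ such that every $x$ lies between points $z^-\le x\le z^+$ with $r(z^-)\le0$ and $r(z^+)\ge\varepsilon_0\mathbf 1$.

**R2:** $r(x+)=r(x)$ for all $x$, and $\{x:r(x)\le\varepsilon_1\mathbf 1\}$ is bounded above for some $\varepsilon_1>0$.

*Conditions on the gain and the bias*

Fix positive integers $t_0<t_1<\cdots$ and numbers $b>0$, $0<p<q<1$. Put $b_k=bq^k$. We call $[t_k,t_{k+1})$ the $k$-th *block*. Let $T_k$ be the integral of $a(t)$ over this block, or its sum in discrete time.

**A1:** $b_{k+1}\le\delta(t)\le b_k$ on the $k$-th block, $\ \sup_{t\ge t_k}a(t)=O(p^k)$, and $1/T_k=O(p^k)$.

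**A2:** On the $k$-th block, $\delta(t)$ equals a random variable $\delta_k$ uniformly distributed on $[b_{k+1},b_k]$. It is independent of the history formed by $\delta_0,\dots,\delta_{k-1}$ and by $X$ and the noise up to time $t_k$.

*Condition on the noise*

**C1:** With probability one, $\sup_{t\ge t_k}|W(t)|=O(p^k)$.

Under **A1** and **C1**, on almost every bounded trajectory we have $|X-Z|=O(p^k)$ from time $t_k$ on. This includes the interpolated times, since one step moves $Z$ by $O(a(t))$.

**Lemma 3.1.** Let $a(t)=at^{-\alpha}$. In discrete time, let the $\xi(t)$ be martingale differences. In each of the following cases, **C1** and the requirements of **A1** on $a(t)$ and $T_k$ hold for some $p<q$.

(a) $t_k=2^k$, $q=2^{-\gamma}$ and $0<\gamma<\min(\alpha/2,1-\alpha)$. In continuous time $\sigma$ is bounded; in discrete time $\sup_t\mathsf E|\xi(t)|^m<\infty$ for every $m$.

(b) Time is discrete, $\sup_t\mathsf E|\xi(t)|^2<\infty$, $t_k=2^k$, $q=2^{-\gamma}$ and $0<\gamma<\min(\alpha-\frac12,1-\alpha)$.

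(c) Time is discrete, $\sup_t\mathsf E|\xi(t)|^2<\infty$, $\alpha=1$, $t_k=2^{2^k}$ and $\frac12<q<1$.

In (a) and (b) one may take $p=2^{-\beta}$ for any $\beta$ strictly between $\gamma$ and the stated minimum.

Proof. We use Chung's lemma [6]: if $0\le v_{t+1}\le(1-La(t))v_t+O(a(t)t^{-\beta})$ for large $t$, then $v_t=O(t^{-\beta})$, provided $\alpha<1$, or $\alpha=1$ and $\beta<La$.

(a) In discrete time $W(t)$ is a linear combination of the errors. The sum $v_t$ of its squared coefficients satisfies $v_{t+1}=(1-La(t))^2v_t+a(t)^2$, so $v_t=O(t^{-\alpha})$. Burkholder's and Minkowski's inequalities give $\mathsf E|W(t)|^m=O(t^{-m\alpha/2})$. In continuous time, variation of constants and the Burkholder–Davis–Gundy inequality give the same bound for $\sup_{[t,t+1]}|W|$. By the Borel–Cantelli lemma, $W(t)=O(t^{-\beta})$ for every $\beta<\alpha/2$. Finally, $T_k$ has order $2^{k(1-\alpha)}$.

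(b), (c) Let $0<\beta<\alpha-\frac12$, with $\beta<La$ in case (c). The series $\sum t^\beta a(t)\xi(t+1)$ converges with probability one. Summation by parts gives

$$R(t):=\sum_{j\ge t}a(j)\xi(j+1)=O(t^{-\beta}).$$

The difference $V=W-R$ satisfies $V(t+1)=(1-La(t))V(t)-La(t)R(t)$. Hence $W(t)=O(t^{-\beta})$. In (c), $T_k$ has order $2^k$ and we take $p=\frac12$. ∎

The next lemmas on paths use only (2.3). That property also holds for $-\Phi(-x,-u)$, so they have mirror versions with "upper" and "lower" interchanged. The first is a form of the classical comparison principle.

**Lemma 3.2.** Let $x$ be a lower path of level $u(s)$ and $y$ an upper path of level $u(s)+\eta$ on $[0,T]$. If $0\le h<c\eta$ and $x(0)\le y(0)+h\mathbf 1$, then $x(s)\le y(s)+he^{-Ls}\mathbf 1$ on $[0,T]$.

Proof. As long as $x\le y+c\eta\mathbf 1$, (2.3) gives $(x-y)'\le-L(x-y)$, and the assertion holds. Since $h<c\eta$, there is no first time at which a coordinate of $x-y$ reaches $c\eta$. ∎

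**Lemma 3.3.** (a) Let $z$ be an upper barrier of level $u$, and let $Z(t')\le z$. Suppose that $u-\delta(t)-|W(t)|/c$ has a positive lower bound on each bounded part of $[t',\infty)$. In discrete time, suppose also that $La(t)<1$ there. Then $Z(t)\le z$ for all $t\ge t'$.

(b) Under **R1**, **A1** and **C1**, the process $X$ is bounded with probability one.

Proof. (a) In continuous time, apply Lemma 3.2 with $y\equiv z$. In discrete time, $Z(t)\le z$ implies $\Phi(X(t),\delta(t))\le\Phi(z,u)\le Lz$. Now use (2.6) and induction.

(b) Choose $t'$ after which $La(t)<1$ and $|W|/c\le\delta/2\le\varepsilon_0/4$. By **R1**, there are an upper barrier of level $\varepsilon_0$ above $Z(t')$ and a lower barrier of level $0$ below it. Apply (a) and its mirror version. ∎

The following lemma extracts a barrier from any sufficiently long bounded path.

**Lemma 3.4.** Let $y$ be an upper path of constant level $u$ on $[0,T]$, with $|y|\le N$. Let $\eta>0$ and $T\ge8dN/(Lc\eta)$. Then there is a point $m$ with $\min_{[0,T]}y\le m\le y(T)$ such that $m+\frac12c\eta\mathbf 1$ is an upper barrier of level $u-\eta$.

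Proof. Divide $[0,T]$ into $J$ equal parts, on each of which $y$ oscillates by at most $c\eta/4$. Put $y^l=y(lT/J)$. Integration and (2.3) give

$$y^l-y^{l-1}\ge\frac TJ\Big[\Phi(y^l,u-\tfrac\eta2)-Ly^l-\tfrac14Lc\eta\mathbf 1\Big].\tag{3.1}$$

The vectors $m^j=\min_{j\le l\le J}y^l$ are non-decreasing in $j$. Hence $|m^j-m^{j-1}|\le2dN/J$ for some $j\ge1$. Put $m=m^j$.

For a given coordinate $i$, choose $l\ge j$ with $y^l_i=m_i$. Then $m\le y^l$ and

$$y^l_i-y^{l-1}_i\le m^j_i-m^{j-1}_i\le2dN/J.$$

Therefore (3.1) implies

$$\Phi_i(m,u-\tfrac\eta2)-Lm_i\le\frac{2dN}T+\tfrac14Lc\eta\le\tfrac12Lc\eta.$$

For $z=m+\frac12c\eta\mathbf 1$ we obtain $\Phi(z,u-\eta)\le\Phi(m,u-\eta/2)\le Lz$. ∎

**Lemma 3.5.** There is a constant $C=C(d,L,c,N,M)$ with the following property. Let $0<\eta\le\frac12$, put $\tau=C\eta^{-1}\log(1/\eta)$, and let $T\ge\tau$. Let $u(s)$ be non-increasing on $[0,T]$. Let $x$ be a lower path of level $u$ and $y$ an upper path of level $u+\eta$. Suppose that

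$$x(0)\le y(0),\qquad |x|,|y|\le N,\qquad |x'|\le M.$$

(a) Then $x(t)\le y(s)+\frac12c\eta\mathbf 1$ whenever $\tau/2\le s\le t\le T$.

(b) If $y$ is an upper path of level $u+2\eta$, there is an upper barrier $z$ of level $u(T)+\eta/2$, with rational coordinates, such that $x(T)\le z\le y(T)+c\eta\mathbf 1$.

Proof. (a) Extend $x$ by the value $x(T)$ beyond $T$. Put

$$\bar y=y+\tfrac12c\eta\mathbf 1,\qquad g=\tfrac12c\eta(1-e^{-L}),\qquad K=\max(1,2dN/g).$$

For $s\le T$, define

$$w(s)=\sup\{w\ge0:\ x(t)\le\bar y(s)\text{ for all }t\in[s,s+w]\}.$$

The set is nonempty by Lemma 3.2. We must show that $w(s)=\infty$ for $s\ge\tau/2$.

Since $u$ is non-increasing, $x(\cdot+v)$ is a lower path of level $u$ on $[0,T-v]$ for every $v\ge0$. If $v\le w(s)$, Lemma 3.2, started at time $s$, gives

$$x(s'+v)\le y(s')+\tfrac12c\eta e^{-L(s'-s)}\mathbf 1\qquad(s\le s'\le T).$$

When $s'+v>T$, this follows by using the smaller shift $T-s'$. Thus $w$ is non-decreasing, and

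$$x\le\bar y(s)-g\mathbf 1\quad\text{on }[s,s+w(s-1)],\qquad1\le s\le T.\tag{3.2}$$

Suppose that $w(n^*)<\infty$ for an integer $n^*\le T$. We shall bound $n^*$. For $1\le s\le n^*$, the maximality of $w(s)$ gives a coordinate $i$ with $x_i(s+w(s))=\bar y_i(s)$. By (3.2),

$$x_i(s+w(s))\ge g+\max_{[s,\,s+w(s-1)]}x_i.\tag{3.3}$$

In particular,

$$w(s)\ge w(s-1)+g/M.\tag{3.4}$$

We next show that $w$ grows much faster than this. Take integers $n\ge0$ and $J\ge1$ with $w(n)\ge2J$ and $n+2J\le n^*$. For $t\ge n+2J$, put

$$S(t)=\sum_{i=1}^d\ \max_{[n+2J,\,t]}x_i.$$

This function is non-decreasing, and its total increase is at most $2dN$. For $n+1\le s\le n+2J$, the interval $[s,s+w(s-1)]$ contains $n+2J$. Hence (3.3) yields

$$S(s+w(s))-S(s+w(s-1))\ge g.$$

Write $n_j=n+2j$, $w_j=w(n_j)$ and $S_j=S(n_j+w_j)$ for $0\le j\le J$. For $j\ge1$ and $s\in[n_j-1,n_j]$, we have $w_{j-1}\le w(s-1)\le w(s)\le w_j$. Consequently,

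$$\begin{aligned}
g&\le\int_{n_j-1}^{n_j}[S(s+w_j)-S(s+w_{j-1})]\,ds\\
&=\int_{w_{j-1}}^{w_j}[S(n_j+v)-S(n_j-1+v)]\,dv\\
&\le(w_j-w_{j-1})(S_j-S_{j-1}).
\end{aligned}$$

The first line also shows that $g\le S_j-S_{j-1}$. Sum this over $j$. Then take square roots in the display, sum over $j$, and use the Cauchy–Schwarz inequality. The two results are

$$J\le K,\qquad w(n+2J)\ge w(n)+J^2/K.\tag{3.5}$$

Now follow $w$ for as long as the time does not exceed $n^*$. By (3.4), it is at least $2$ at time $\lceil2M/g\rceil$. If $w(n)\ge2J$ and $J\le K$, then $\lceil2K/J\rceil$ applications of (3.5) raise it to at least $4J$. This takes at most $6K$ units of time.

After at most $1+\log_2K$ such doublings, we have $w(n)\ge2J$ with $K<J\le2K$. The first inequality in (3.5) then excludes $n+2J\le n^*$. In all cases,

$$n^*\le\lceil2M/g\rceil+6K(1+\log_2K)+4K.$$

For large $C$, the right-hand side is less than $\tau/2-1$. This proves (a).

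(b) Enlarge $C$ so that Lemma 3.4 applies to $y$ on $[T/2,T]$, with the constant level $u(T)+2\eta$. It gives an upper barrier $z^0=m+\frac12c\eta\mathbf 1$ of level $u(T)+\eta$. By (a),

$$x(T)\le z^0\le y(T)+\tfrac12c\eta\mathbf 1.$$

By (2.3), every rational point between $z^0$ and $z^0+\frac12c\eta\mathbf 1$ has the required properties. ∎

**Lemma 3.6.** Assume **A1**, and consider a trajectory for which the bound in **C1** holds and $X(t)\to X^*$. Suppose that there are upper barriers $z^j\ge X^*$ of levels $u_j>0$, with $z^j\to X^*$ and $u_j\to0$. Then $X^*$ is a threshold.

Proof. Put $y^j=z^j+cu_j\mathbf 1$. For both types of $r$ we have $y^j\gg X^*$ and $r(y^j)\ge\frac12u_j\mathbf 1\gg0$. By (2.4), $r(X^*+)\ge0$.

For large $k$, $Z$ is a lower path of level $2b_k$ on the $k$-th block, and $b_kT_k\to\infty$. The mirror version of Lemma 3.4, with $\eta=b_k$, gives lower barriers of levels $3b_k$ that tend to $X^*$. Thus there are points $x^k\to X^*$ with $Lx^k\le G(x^k)+3b_k\mathbf 1$. By (2.4), $r(X^*+)\le0$. ∎

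## 4. CONVERGENCE THEOREMS

**Theorem 4.1.** Let $r$ be of Type I or II, and let **A1**, **A2** and **C1** hold. Then, almost surely on the event $\{\sup_t|X(t)|<\infty\}$, the process $X(t)$ converges to a threshold $X^*$. Moreover, for every $\varrho\in(p/q,1)$,

$$X(t)\ge X^*-O(\varrho^k)\mathbf 1\qquad\text{for }t\ge t_k.\tag{4.1}$$

If **R1** holds, this event has probability one.

Proof. Fix an integer $N\ge2$. It suffices to treat the event $\{\sup_t|X(t)|\le N-1\}$. Choose $p'\in(p,\varrho q)$ and put

$$\eta_k=(p')^k,\qquad\varepsilon_k=\varrho^k,\qquad M=LN+\sup\{|\Phi(x,u)|:|x|\le N,\ 0\le u\le b\}.$$

The constant $M$ is finite by monotonicity. We consider only $k$ so large that $\eta_k\le\frac12$, $c\eta_k\le\varepsilon_k$, $La(t)<1$ for $t\ge t_k$, and $T_k\ge C\eta_k^{-1}\log(1/\eta_k)$. Here $C$ is the constant of Lemma 3.5.

*Step 1: settled paths.* Fix $k$, and write $\eta=\eta_k$ and $\varepsilon=\varepsilon_k$. In inner time measured from $t_k$, blocks $k$ and $k+1$ are non-random intervals $[0,T']$ and $[T',T]$, with $T'\ge T_k$.

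For $u\ge v$, let $\ell$ equal $u$ on $[0,T']$ and $v$ on $(T',T]$. Call $y$ *admissible with data* $(x,u,v)$ if

- $y(0)=x$, $|y|\le N$ and $|y'|\le M$;
- $y$ is a lower path of level $\ell+\eta$ and an upper path of level $\ell-\eta$.

Call such a path *settled* if it has the following two properties.

(S1) There is an upper barrier $z$ of level $u+\frac32\eta$, with rational coordinates, such that $y(T')\le z\le y(T')+2\varepsilon\mathbf 1$.

(S2) $y(s)\ge y(T)-2\varepsilon\mathbf 1$ for all $s\in[T',T]$.

Let $D_k$ be the set of data for which some admissible path is unsettled. Writing the path inequalities in integral form shows that the unsettled admissible triples $(y,u,v)$ form a Borel subset of $C([0,T],\mathbf R^d)\times\mathbf R^2$. Its continuous image $D_k$ is analytic, and hence universally measurable.

*Step 2: few biases admit an unsettled path.* Fix $x$ and $h\ge0$. Let $y^1,\dots,y^m$ be unsettled admissible paths with data $(x,u_j,u_j-h)$, where $u_{j+1}\ge u_j+4\eta$.

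Denote their level functions by $\ell_j$. Then $y^j$ is a lower path of level $\ell_j+\eta$, and $y^{j+1}$ is an upper path of level $\ell_j+3\eta$. Lemma 3.2 gives $y^1\le\dots\le y^m$.

Let $1<j<m$. Lemma 3.5(b), applied on $[0,T']$, gives a rational upper barrier $z$ of level $u_j+\frac32\eta$ with

$$y^j(T')\le z\le y^{j+1}(T')+\varepsilon\mathbf 1.$$

Lemma 3.5(a), applied on $[0,T]$, gives

$$y^j(s)\ge y^{j-1}(T)-\varepsilon\mathbf 1\qquad(T'\le s\le T).$$

Since $y^j$ is unsettled, we must have

$$|y^{j+1}(T')-y^j(T')|>\varepsilon\quad\text{or}\quad|y^j(T)-y^{j-1}(T)|>\varepsilon.$$

A non-decreasing sequence in $[-N,N]^d$ has at most $2dN/\varepsilon$ increments of norm greater than $\varepsilon$. Therefore $m\le2+4dN/\varepsilon$.

Taking a maximal $4\eta$-separated subset, we see that $\{u:(x,u,u-h)\in D_k\}$ is covered by at most $2+4dN/\varepsilon$ intervals of length $8\eta$.

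*Step 3: the process is eventually settled.* By **A2**, the pair $(\delta_k,\delta_{k+1})$ is independent of $Z(t_k)$. It is uniform on a rectangle whose sides have order $q^k$, and $\delta_k\ge\delta_{k+1}$. Fubini's theorem in the variables $(u,u-v)$ gives

$$\mathsf P\big((Z(t_k),\delta_k,\delta_{k+1})\in D_k\big)=O\Big(\frac{\eta_k}{\varepsilon_kq^k}\Big)=O\Big(\Big(\frac{p'}{\varrho q}\Big)^k\Big).$$

These probabilities are summable, so almost surely only finitely many of the events occur.

On our event, $|X-Z|\le\min(1,c\eta_k)$ from time $t_k$ on, for all large $k$. By (2.5) and (2.7), the restriction of $Z$ to blocks $k$ and $k+1$ is then admissible. Hence it is settled for all large $k$.

*Step 4: convergence.* Let $z^k$ be the barrier in (S1). For $t\ge t_{k+1}$ we have $\delta(t)+|W(t)|/c\le\delta_k+\eta_k$. Lemma 3.3(a) therefore gives

$$Z(t)\le z^k\le Z(t_{k+1})+2\varepsilon_k\mathbf 1\qquad\text{for all }t\ge t_{k+1}.\tag{4.2}$$

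Thus $\limsup_tZ(t)\le\liminf_kZ(t_k)$. It follows that $Z(t_k)$ converges to $X^*:=\limsup_tZ(t)$.

On block $k+1$, property (S2) and (4.2), with $k+1$ in place of $k$, give

$$Z(t)\ge Z(t_{k+2})-2\varepsilon_k\mathbf 1\ge X^*-4\varepsilon_k\mathbf 1.$$

Since $|W(t)|=O(p^k)$ for $t\ge t_k$, we obtain both $X(t)\to X^*$ and (4.1).

By (4.2), $z^k\ge X^*$ and $z^k\to X^*$. Lemma 3.6 shows that $X^*$ is a threshold. The last assertion of the theorem is Lemma 3.3(b). ∎

**Corollary 4.1.** Let $F:\mathbf R^d\to\mathbf R^d$ be any bounded order-preserving Borel map. Let the $\xi(t)$ be martingale differences with bounded second moments. Choose the bias by **A2**, with $t_k=2^k$ and $b_k=2^{-k/5}$. Then, from every starting point, the sequence

$$X(t+1)=X(t)+t^{-3/4}\big[F(X(t)+\delta(t)\mathbf 1)-X(t)-\xi(t+1)\big]$$

converges with probability one, and its limit satisfies $X^*=F(X^*+)$.

Proof. Boundedness of $F$ implies **R1**. Apply Lemma 3.1(b) and Theorem 4.1. ∎

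An order-preserving Borel self-map of a cube is covered by composing it with the projection onto the cube. If it is continuous from above, the limit is a fixed point.

**Remark 4.1.** In the setting of Lemma 3.1(a), (4.1) says that $X(t)\ge X^*-O(t^{-\vartheta})\mathbf 1$ for every $\vartheta<\min(\alpha/2,1-\alpha)-\gamma$. This exponent does not depend on $r$, however flat $r$ may be.

**Remark 4.2.** The limit cannot be a linearly unstable root, even when there is no noise. Indeed, suppose that $r$ is continuously differentiable near a threshold $x$. Take $y\gg x$ close to $x$ with $r(y)\gg0$. Then $r(y)=H(y-x)$, where $H$ is the average of the Jacobian over the segment from $x$ to $y$. The off-diagonal entries of $H$ are non-positive. Gershgorin's theorem, after diagonal scaling by $y-x$, shows that its eigenvalues have positive real parts. Letting $y\to x$, we find that the eigenvalues of $r'(x)$ have non-negative real parts.

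For additive noise, the non-random power bias used in [9] is sufficient apart from exceptional values of its coefficient.

**Theorem 4.2.** Let $r$ be of Type I and satisfy **R1**. In (1.1), let $\sigma$ be a constant matrix, let $X(1)=x$, and take

$$a(t)=at^{-\alpha},\qquad\delta(t)=\lambda t^{-\gamma},\qquad0<\gamma<\min(\alpha/2,1-\alpha).$$

With the other data fixed, for all but countably many $\lambda>0$ the solution converges to a threshold with probability one.

Proof. Construct all the solutions $X^\lambda$ with the same Wiener process. They share the same $W$, and each is bounded almost surely by Lemmas 3.1 and 3.3.

Fix $\lambda<\mu$. The proof of Lemma 3.2 applies with $\Phi(\cdot+W(s),\cdot)$ in place of $\Phi$, so $Z^\lambda\le Z^\mu$. For large $t$, put $\eta=(\mu-\lambda)t^{-\gamma}/4$. Then $|W|\le c\eta$ from time $t/2$ on.

At times $t'\in[t/2,t]$, $Z^\lambda$ is a lower path of level $\lambda(t')^{-\gamma}+\eta$, and $Z^\mu$ is an upper path of level $\lambda(t')^{-\gamma}+3\eta$. The inner length of this interval has order $t^{1-\alpha}$. Lemma 3.5(b) therefore gives an upper barrier $z(t)$ of level $\lambda t^{-\gamma}+\frac32\eta$ above $Z^\lambda(t)$. By Lemma 3.3(a),

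$$\limsup X^\lambda\le z(t)\le Z^\mu(t)+c\eta\mathbf 1.\tag{4.3}$$

Hence $\limsup X^\lambda\le\liminf X^\mu$ almost surely.

Put $f_-(\lambda)=\mathsf E\sum_i\arctan(\liminf X_i^\lambda)$, and define $f_+$ similarly with upper limits. Then

$$f_-(\lambda)\le f_+(\lambda)\le f_-(\mu)\qquad(\lambda<\mu).$$

The monotone function $f_-$ is continuous outside a countable set. At a point of continuity, $f_-(\lambda)=f_+(\lambda)$, so $X^\lambda$ converges almost surely to some $X^*$.

For such a $\lambda$, take $\mu_j\downarrow\lambda$. Then $f_+(\mu_j)\to f_-(\lambda)$, and so $\limsup X^{\mu_j}\downarrow X^*$ almost surely. Thus (4.3) provides the barriers required by Lemma 3.6. ∎

The first example shows that a bias of smaller order than $t^{-\alpha/2}$ can fail. In particular, the gains A2–A3 of [9], which have $\frac12<\alpha<\frac23$ and $\gamma>\alpha/2$, do not carry over to two dimensions.

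**Example 4.1.** Put $\varphi(0)=0$ and

$$\varphi(x)=2x+|x|\sin\log|x|,\qquad\psi(x)=\operatorname{sign}(x)\max(|x|-1,0),$$

$$r(x_1,x_2)=(x_1,\ \psi(x_2)-\varphi(x_1)).$$

The function $\varphi$ is increasing, with Lipschitz constant less than $4$. Thus $r$ is of Type I. It satisfies **R1**, with $z^\pm=\pm n(1,5)$ for large $n$.

In (1.1), take $X(1)=0$, $\sigma=I$, and $a(t)=t^{-\alpha}$ with $\frac12<\alpha<\frac23$. Let $\delta(t)=o(t^{-\alpha/2})$ be non-random and continuous; we allow $\delta=0$. Then $X$ is bounded but does not converge, with probability one.

To see this, note first that $\int a^2\,dt<\infty$ implies $X_1\to0$. Since $\psi(x)-x$ is bounded, $X_2$ is bounded too. The variable $X_1(t)$ is Gaussian, with standard deviation asymptotic to $v(t)=\sqrt{a(t)/2}$ and mean $o(v(t))$. For a standard normal variable $\nu$,

$$\mathsf E|\nu|^{1+i}=2^{(1+i)/2}\,\Gamma(1+i/2)/\sqrt\pi\ne0.$$

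Consequently, for some constants $c_0>0$ and $\omega$,

$$\mathsf E\varphi(X_1(t))=v(t)\big[c_0\sin(\log v(t)+\omega)+o(1)\big].$$

For a fixed $\Lambda>1$, there are arbitrarily late intervals $[t,\Lambda t]$ on which this sine is at least $\frac12$. Over such an interval, $Y=\int a\varphi(X_1)\,dt$ has a positive mean of order $t^{1-3\alpha/2}\to\infty$. The integral of $a\delta$ is of smaller order.

The derivative of $Y$ with respect to the noise increment at time $s$ is bounded by $4a(s)$. The Gaussian Poincaré inequality therefore gives $\operatorname{Var}Y\le16\int_1^\infty a^2\,dt$.

Integrating the equation for $X_2$, we find that $\int a\psi(X_2)\,dt\to+\infty$ in probability along these intervals. Hence $\limsup X_2\ge1$ almost surely. The intervals on which the sine is at most $-\frac12$ similarly give $\liminf X_2\le-1$.

The second example shows that **A2** cannot be omitted from Theorem 4.1.

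**Example 4.2.** Let $d=4$, $\sigma=0$, and $r_i(x)=-x_{i-1}$, with indices modulo $4$. Take any non-random bias satisfying **A1**. In inner time,

$$X(s)=(\cos s,\ \sin s,\ -\cos s,\ -\sin s)-\mathbf 1\int_s^\infty e^{s-s'}\delta(s')\,ds'$$

is a bounded solution of (1.1) that does not converge.

## 5. THE GREATEST ROOT AND THE RATE OF CONVERGENCE

Assume **R1** and **R2**. For $0\le\varepsilon\le\varepsilon_1$, put

$$A_\varepsilon=\{x:r(x)\le\varepsilon\mathbf 1\},\qquad\theta(\varepsilon)=\sup A_\varepsilon,\qquad\theta=\theta(0).$$

Tarski's argument [10] applies. For $x\in A_\varepsilon$ we have $Lx\le G(\theta(\varepsilon))+\varepsilon\mathbf 1$, so $\theta(\varepsilon)\in A_\varepsilon$. The point $G(\theta)/L\ge\theta$ also belongs to $A_0$, and therefore equals $\theta$. Thus $\theta$ is the greatest root of $r$. By (2.4) and **R2**, $\theta(\varepsilon)\downarrow\theta$ as $\varepsilon\downarrow0$.

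The sign condition of [9] says that $A_0$ is a half-line. Its exact counterpart in $\mathbf R^d$ is connectedness.

**Theorem 5.1.** Let $r$ be of Type I or II, and let **R1**, **R2**, **A1** and **C1** hold. The bias need not be random.

(a) If $A_0$ is connected, then $X(t)\to\theta$ with probability one. More precisely, there is a constant $C$, depending only on $c$ and $q$, such that almost surely, for all large $t$,

$$\theta-C\delta(t)\mathbf 1\le X(t)\le\theta(C\delta(t))+C\delta(t)\mathbf 1.\tag{5.1}$$

(b) If $A_0$ is not connected, there are a point $x$ and a number $\varepsilon>0$, depending only on $r$ and $L$, with the following property. If $X(t_0)=x$, $b<\varepsilon$ and $\sup_ta(t)<1/L$, then $X(t)$ fails to converge to $\theta$, almost surely on the event $\{\sup_t|W(t)|<\varepsilon\}$.

Proof. We first show that $A_0$ is connected if and only if

$$r(z)\gg0\quad\Longrightarrow\quad z\ge\theta.\tag{5.2}$$

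Let $r(z)\gg0$. If $x\in A_0$ and $x\le z$, then $Lx\le G(x)\le G(z)\ll Lz$. Thus $\{x\in A_0:x\le z\}$ is both open and closed in $A_0$. It is nonempty by **R1**. If $A_0$ is connected, this set is all of $A_0$, and (5.2) follows.

Conversely, assume (5.2). Let $x^0\in A_0$ and $0<\varepsilon\le\varepsilon_1$, and define

$$x^{j+1}=(G(x^j)+\varepsilon\mathbf 1)/L.$$

This sequence is non-decreasing. The polygon through its points lies in $A_\varepsilon$, since $x^j\le y\le x^{j+1}$ implies $Ly\le G(y)+\varepsilon\mathbf 1$. Hence the sequence is bounded, and for large $j$,

$$r(x^j)=\varepsilon\mathbf 1-L(x^{j+1}-x^j)\gg0.$$

Stop the polygon at such a point, which by (5.2) lies between $\theta$ and $\theta(\varepsilon)$. As $\varepsilon\to0$, a subsequence of these polygons converges in the Hausdorff metric to a connected compact set containing $x^0$ and $\theta$. By (2.4) and **R2**, this set lies in $A_0$. Thus $A_0$ is connected.

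(a) The trajectory is bounded by Lemma 3.3(b). Let $t$ lie in block $k$, with $k$ large, and put $\eta=b_{k+1}/3$. On $[t_{k-1},t]$ we have $|X-Z|\le c\eta$. There $Z$ is an upper path of level $2\eta$ and a lower path of level $b_{k-1}+\eta$. The inner length of the interval is at least $T_{k-1}$, and $\eta T_{k-1}\to\infty$.

Lemma 3.4 gives an upper barrier $z\le Z(t)+\frac12c\eta\mathbf 1$ of level $\eta$. By (5.2), $\theta\le z+\kappa\eta\mathbf 1$.

Its mirror version gives a lower barrier $z'\ge Z(t)-\frac12c\eta\mathbf 1$ of level $b_{k-1}+2\eta\le2b_{k-1}$. Hence $z'\le\theta(2b_{k-1})$. Since $\eta\le\delta(t)$ and $b_{k-1}\le\delta(t)/q^2$, we obtain (5.1).

(b) Since (5.2) fails, there are $z$, $u>0$ and a coordinate $i$ with $r(z)\ge u\mathbf 1$ and $z_i<\theta_i$. The point $x=z-\kappa u\mathbf 1$ is an upper barrier of level $u$. Take $\varepsilon=\frac14u\min(1,c)$. On the stated event, Lemma 3.3(a) gives $Z(t)\le x$ for all $t$. Since $W(t)\to0$, we have $\limsup X_i(t)<\theta_i$. ∎

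**Remark 5.1.** Part (a) needs no condition relating the bias to the growth of $r$ near $\theta$, such as R1 or R1′ of [9]. Under the noise assumptions of Lemma 3.1(a), one may always use $a(t)=t^{-2/3}$ and $\delta(t)=t^{-\gamma}$ with $0<\gamma<\frac13$. If also $|\theta(\varepsilon)-\theta|=O(\varepsilon)$, then (5.1) gives

$$|X(t)-\theta|=O(t^{-\gamma})\quad\text{with probability one}.$$

This includes functions that vanish identically on one side of $\theta$, which the asymptotic normality theorem of [9] excludes. It also applies to the function of Example 4.1, for which $\theta=(0,1)$. We do not claim that this rate is optimal among all sequential procedures.
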